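# High-Dimensional Asymptotics for Private Transfer Learning with Clipping and Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovačević, Cyffers, Sarao Mannelli and Mondelli recently obtained a deterministic equivalent for the risk of weighted ridge regression with several private data sources. They assume that clipping never occurs, so that privacy amounts to independent additive noise, and they leave the analysis of clipping open. We prove a non-asymptotic equivalent for general record-by-record mechanisms. These may clip features and labels, and each released label may depend on all earlier records. The error has the optimal order $d^{-1/2}$ in the dimension $d$, plus an explicit calibration term. The theorem contains the earlier one, and it allows the $d^2$ samples at which features privatized with a constant budget become useful. For Gaussian data, we find the optimal clipping threshold and the asymptotic risk of an interactive protocol that clips residuals. With small budgets and large samples, this protocol is optimal to first order among all sequential label-private protocols and all estimators.

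## 1 Introduction

What is an external dataset worth if its owner will share it only under a fixed privacy budget? A learner would like to know this in advance, from public summaries. Kovačević et al. [16] give an answer for high-dimensional linear regression with covariate and model shifts. Their main theorem expresses the limiting bias and variance of a weighted ridge estimator through population quantities.

That theorem assumes that no observation is ever clipped. For unbounded data, however, clipping is what makes the Gaussian mechanism private. Avoiding it while keeping the noise bounded forces the label budget to diverge. The feature budget in [16] also has to grow at least linearly in $d$.

Clipping also changes what a good mechanism looks like. The noise is proportional to the clipping range, so it pays to subtract the current prediction from a label before privatizing it. Each release then depends on all previous ones. The records are no longer independent, and removing one of them alters every later label, which obstructs leave-one-out arguments. This leads to the following question:

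> *Does the risk still have a deterministic equivalent when clipping is active and the mechanism adapts to the data already released?*

We show that it does. Our contributions are as follows.

- **Equivalent for interactive mechanisms.** The mechanism affects the risk only through conditional second moments, up to an error of order $d^{-1/2}$ and a calibration term (Theorem 1). The released records need not be independent.
- **Clipping of labels and features.** We characterize bias and variance for non-interactive label mechanisms, which recovers [16, Theorem 1] with a rate (Corollary 1). We also treat clipped non-Gaussian features, including constant budgets (Corollary 2).
- **Optimal mechanisms.** For Gaussian data we identify the best threshold (Proposition 1). We then compute the risk of residual clipping and compare it with a lower bound valid for every sequential protocol (Theorem 2).

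## 2 Related work

**Deterministic equivalents and transfer learning.** Precise risk formulas with several sources appear in [13, 19, 21], and with privacy noise in [16]. We take the model, the estimator and the form of the fixed point equations from [16]. For one source of i.i.d. data, Patil and Du [17] and Patil, Du and Tibshirani [18] show that a nonlinear response acts asymptotically as its best linear predictor plus noise. Corollary 1(a) is a quantitative version of this principle for several clients. All these results concern independent records.

Our proof reveals the records one at a time along a martingale interpolation, an idea that Cheng and Montanari [7] used for resolvents of i.i.d. data. We apply it to the estimator itself, with a test matrix that evolves in time. This is what permits adaptive labels.

**Clipping, interaction and differential privacy.** Private regression in the proportional regime is studied in [4, 9] under central privacy, and [4] shows a benefit of aggressive gradient clipping. Sequential interaction is the standard model of local privacy [8]. Label randomizers for regression are optimized in [11], and [10] uses earlier predictions to privatize later labels. Adapting clipping to residuals is also an existing idea [2, 20], there analyzed at the level of rates.

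Our lower bound follows the Fisher information method of [3]. Sharp high-privacy constants under pure local privacy are known in fixed dimension [14]. The equation for our optimal threshold is Huber's equation from robust estimation [12].

## 3 Preliminaries

Throughout, $M\ge1$ is a constant and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim$ and $O(\cdot)$, and the constant $D$, depend only on $M$ and the number $C$ of clients. We write $G$ for a standard Gaussian variable.

**Linear model for transfer learning.** Client $1$ is the target. Client $c$ holds $n_c$ records, and the $n=\sum_c n_c$ records are processed in a fixed order. Record $i$ belongs to client $c=c(i)$, and
$$
x_i=\Sigma_c^{1/2}z_i\in\mathbb R^d,\qquad y_i=x_i^\top\beta_c+\varepsilon_i,\qquad M^{-1}I\preceq\Sigma_c\preceq MI. \tag{1}
$$
The $\varepsilon_i$ and the entries of the $z_i$ are independent and centered, with $L^8$ norms at most $M$. The noise has variance $\sigma_c^2$. The entries have unit variance and a common law within each client.

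We set $\theta=(\beta_1,\beta_2-\beta_1,\dots,\beta_C-\beta_1)\in\mathbb R^{Cd}$, and let $L_c$ be the linear map with $L_c\theta=\beta_c$. Unless stated otherwise, $\theta$ is deterministic and $\|\theta\|\le M$.

**Privatizing data.** A randomizer is $\rho$-zCDP [5] if its output laws for any two inputs have Rényi divergence $D_\alpha\le\rho\alpha$ for all $\alpha>1$. Let $\mathrm{Clip}_K$ be the projection onto $[-K/2,K/2]$. The basic example is
$$
y\longmapsto \mathrm{Clip}_K(y)+\xi,\qquad \xi\sim\mathcal N\big(0,K^2/(2\rho)\big). \tag{2}
$$
In a *sequential* label-private protocol, the features are public, and the randomizer applied to $y_i$ may depend on $x_1,\dots,x_i$ and on the earlier outputs. Changing $y_i$ changes only one factor in the likelihood of the transcript. Hence the transcript is $\rho_c$-zCDP for the labels of client $c$ whenever each of that client's randomizers is.

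**Weighted ridge estimator.** Let $(\tilde x_i,\tilde y_i)$ be the pair used by the learner, after privatization and post-processing. Given deterministic weights $w_i\ge0$ and $\Lambda=\mathrm{diag}(\lambda_1I_d,\dots,\lambda_CI_d)\succeq0$, set
$$
\hat\theta=\arg\min_{\vartheta}\ \frac1d\sum_{i=1}^nw_i\big(\tilde y_i-\tilde x_i^\top L_{c(i)}\vartheta\big)^2+\vartheta^\top\Lambda\vartheta. \tag{3}
$$
The estimator of [16] corresponds to $w_i$ equal to $d/n$ times the weight of client $c(i)$ there.

**Assumptions.** Theorem 1 uses only the following conditions, and not (1). The pairs $(\tilde x_i,\tilde y_i)$ are adapted to a filtration $(\mathcal F_i)$. Fix deterministic matrices $\tilde\Sigma_c\succeq0$ and a deterministic reference vector $\tilde\theta$. Put
$$
r_i=\tilde y_i-\tilde x_i^\top L_{c(i)}\tilde\theta,\qquad m_i=\mathbb E[\tilde x_ir_i\mid\mathcal F_{i-1}],\qquad s_i^2=\mathbb E[r_i^2\mid\mathcal F_{i-1}].
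$$
In (A2) and (A3), expectations and $L^p$ norms are conditional on $\mathcal F_{i-1}$, and the bounds hold almost surely.

- **(A1)** $w_i\le M$, $\sum_iw_i\le Md$ and $n\le Md^2$. The norms of $\Lambda,\tilde\Sigma_c,\theta,\tilde\theta$ are at most $M$.
- **(A2)** With $c=c(i)$, for all vectors $v$ and matrices $B$,
$$
\|v^\top\tilde x_i\|_{L^8}\le M\|v\|,\quad \|\mathbb E\tilde x_i\tilde x_i^\top-\tilde\Sigma_c\|\le \frac M{\sqrt d},\quad \|\tilde x_i^\top B\tilde x_i-\operatorname{Tr}(\tilde\Sigma_cB)\|_{L^2}\le M\sqrt d\,\|B\|.
$$
- **(A3)** $\|\sqrt{w_i}\,r_i\|_{L^8}\le M$ and $\|m_i\|\le M$.
- **(A4)** For each $c$, either $\lambda_c\ge1/M$ or client $c$ is *tall*.

A client is tall if $n_c\ge(1+1/M)d$, its weights are at least $1/M$, $\tilde\Sigma_c\succeq I/M$, and its design matrix has the form $(Z+Z')W$. Here $Z$ has i.i.d. centered entries with unit variance and $L^8$ norm at most $M$. The matrix $Z'$ is independent of $Z$, and $W\in\mathbb R^{d\times d}$ is deterministic with $W^\top W\succeq I/M$. Under the assumptions of [16, Theorem 1], every client is tall.

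**Prediction risk.** Let $S_c=L_c^\top\tilde\Sigma_cL_c$ and $\|v\|_A^2=v^\top Av$. Target records are not privatized, so $\tilde\Sigma_1=\Sigma_1$ and the realized excess risk is $\hat R=\|\hat\theta-\theta\|_{S_1}^2$. Given the features $X$, its mean is the sum of the bias $B_X=\|\mathbb E[\hat\theta\mid X]-\theta\|_{S_1}^2$ and the variance $V_X=\operatorname{Tr}(S_1\operatorname{Cov}(\hat\theta\mid X))$.

## 4 Theoretical results

### 4.1 Sequential mechanisms

**General deterministic equivalent.** Fix a test matrix $A\succeq0$ with $\|A\|\le M$; the target risk corresponds to $A=S_1$. With $T_i=w_iS_{c(i)}/d$, define $\bar Q\succ0$ and $\mathcal K$ by
$$
\bar Q=\Big[\Lambda+\sum_i\frac{T_i}{1+e_i}\Big]^{-1},\qquad e_i=\operatorname{Tr}(T_i\bar Q), \tag{4}
$$
$$
\mathcal K=\bar Q\Big[A+\sum_i\frac{g_iT_i}{(1+e_i)^2}\Big]\bar Q,\qquad g_i=\operatorname{Tr}(T_i\mathcal K). \tag{5}
$$
Each system has only $C$ scalar unknowns, and its solution is unique (Lemma 1). With $\Delta=\tilde\theta-\theta$, let
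$$
\mathcal B=\tilde\theta^\top\Lambda\mathcal K\Lambda\tilde\theta-2\Delta^\top A\bar Q\Lambda\tilde\theta+\Delta^\top A\Delta,\qquad \mathcal V(s^2)=\frac1d\sum_i\frac{w_ig_is_i^2}{(1+e_i)^2}. \tag{6}
$$
Finally, the *calibration error* is $\mu=d^{-1}\sum_iw_i\|m_i\|$.

**Theorem 1 (Equivalent for sequential mechanisms).** *Assume (A1)–(A4). For every $t\in(0,1]$, with probability at least $1-D/(t^4d^2)$, the minimizer in (3) is unique and*
$$
\Big|\,\|\hat\theta-\theta\|_A^2-\mathcal B-\mathcal V(s^2)\Big|\le D\,(t+\mu). \tag{7}
$$

We have $\mu=0$ whenever the conditional least-squares coefficient of $\tilde y_i$ on $\tilde x_i$ equals $L_{c(i)}\tilde\theta$. This includes every sequential label protocol with unbiased randomizers, taking $\tilde\theta=\theta$. It also includes every non-interactive label mechanism with i.i.d. records within each client, for a suitable $\tilde\theta$. The term $\mathcal V(s^2)$ depends on the past only through the conditional moments $s_i^2$. In our applications these are deterministic or are shown to concentrate.

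*Idea of the proof.* At time $k$, we keep the first $k$ records and replace each later one by the deterministic matrix $T_i/(1+e_i)$. We measure the resulting estimator with the test matrix $A+\sum_{i>k}g_iT_i/(1+e_i)^2$. Equations (4) and (5) make the leading drift of two resolvent traces vanish. The leading drift of the risk is then the $k$-th term of $\mathcal V(s^2)$, and Gronwall's inequality controls the remainders. No past record is ever removed, so the dependence of $\tilde y_k$ on the past causes no difficulty. Details are in Appendix B.1.

**Remark.** The order $d^{-1/2}$ cannot be improved. Take Gaussian data, unit weights, tall clients and $\Lambda=0$. The target block of $\hat\theta$ is then the least-squares fit to the target records. Given $X$, the risk $\hat R$ is a sum of $d$ independent $\chi_1^2$ variables, with coefficients of order $1/d$ with high probability. It therefore fluctuates at scale $d^{-1/2}$.

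### 4.2 Label privatization

In this subsection (1) holds, $\tilde x_i=x_i$, $\tilde\Sigma_c=\Sigma_c$ and $A=S_1$.

**Corollary 1 (Bias and variance with clipping).** *Assume (A4), $n\le Md$, and that $w_i$, $\|\Lambda\|$ and $\|\tilde y_i\|_{L^8}$ are at most $M$. Suppose that the pairs $(x_i,\tilde y_i)$ are independent and that $\tilde\beta_c=\Sigma_c^{-1}\mathbb E[x_i\tilde y_i]$ depends only on $c=c(i)$. Define $\tilde\theta$ by $L_c\tilde\theta=\tilde\beta_c$, and let $\bar s_i^2=\mathbb E(\mathbb E[\tilde y_i\mid x_i]-x_i^\top\tilde\beta_c)^2$.*

*(a) There is an event $\Omega$ of probability at least $1-De^{-d/D}$ such that*
$$
\mathbb E\Big[\mathbf 1_\Omega\Big(|B_X-\mathcal B-\mathcal V(\bar s^2)|^3+|V_X-\mathcal V(s^2-\bar s^2)|^3\Big)\Big]\le Dd^{-3/2}.
$$
*In particular, both differences tend to zero almost surely along sequences indexed by $d$ or by $n$.*

*(b) Suppose that client $c$ has i.i.d. noise and uses (2) with $K\le M$ and $\rho\ge1/M$. Let $v_c=\|\beta_c\|_{\Sigma_c}^2$, $Y=\sqrt{v_c}\,G+\varepsilon$ with $G$ independent of $\varepsilon$, and $\kappa=\mathbb P(|Y|\le K/2)$. Assume $v_c,\kappa\ge1/M$. If $\tilde y_i$ is the release divided by $\kappa$, then, up to errors $O(\|\Sigma_c^{1/2}\beta_c\|_\infty)$,*
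$$
\tilde\beta_c=\beta_c,\qquad s_i^2=\frac{\mathbb E\,\mathrm{Clip}_K(Y)^2+K^2/(2\rho)}{\kappa^2}-v_c. \tag{8}
$$

For unclipped labels with additive noise, $\tilde\theta=\theta$ and $\bar s=0$, so part (a) gives [16, Theorem 1]. The random-signal formula of that theorem follows by applying (12) below to $\theta^\top\Lambda\mathcal K\Lambda\theta$. For those random signals, $\mathbb E\|\Sigma_c^{1/2}\beta_c\|_\infty^8\lesssim d^{-3}$. Thus, after rescaling by $\kappa$, the risk formula of [16] holds under clipping with the noise level (8).

**Optimal clipping.** Suppose that features and noise are Gaussian, and write a label as $y=(v_c+\sigma_c^2)^{1/2}G$. If a randomizer sees only $y$ and returns $O$, call $\chi=(\mathbb E[GO])^2/\mathbb E[O^2]$ its *efficiency*. Since $\mathbb E[x\mid y]$ is proportional to $\Sigma_c\beta_c\,y$, any output with $\chi>0$ can be rescaled so that $\tilde\beta_c=\beta_c$. It then has
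$$
s_i^2=(v_c+\sigma_c^2)/\chi-v_c. \tag{9}
$$
Because $g_i\ge0$, maximizing $\chi$ minimizes (6) for every choice of weights and ridges. Let $\bar\chi(\rho)$ be the supremum of $\mathbb E[\mathbb E[G\mid O]^2]$ over all $\rho$-zCDP randomizers, with any output space. It bounds the efficiency of each of them.

**Proposition 1 (Optimal threshold).** *Let $\tau_\rho>0$ solve $\mathbb E(|G|-\tau)_+=2\tau/\rho$. Consider the releases $\psi(G)+\mathcal N(0,(\sup\psi-\inf\psi)^2/(2\rho))$ with $\psi$ bounded. Their efficiency is maximized by $\psi=\mathrm{Clip}_{2\tau_\rho}$, and the maximum is*
$$
\chi(\rho)=\mathbb P(|G|\le\tau_\rho)=\mathbb E\,\mathrm{Clip}_{2\tau_\rho}(G)^2+2\tau_\rho^2/\rho. \tag{10}
$$
*As $\rho\to0$, both $\chi(\rho)$ and $\bar\chi(\rho)$ equal $\rho/\pi+O(\rho^{3/2})$.*

The best efficiency is therefore the fraction of labels left unclipped. At $\rho=1$ we have $\tau_\rho\approx0.276$, so about $78\%$ of the labels should be clipped.

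**Residual clipping.** The noise level (9) grows with the signal variance $v_c$. Interaction replaces $v_c$ by the current prediction error. We work in the Gaussian setting of [16, Proposition 1]: features and noise are Gaussian, and $\theta\sim\mathcal N(0,\Lambda^{-1}/d)$ is independent of them. Assume $n\le Md$ and $\lambda_c,\sigma_c,\rho_c\in[1/M,M]$. Put $\chi_c=\chi(\rho_c)$ and $\bar\chi_c=\bar\chi(\rho_c)$ for $c\ge2$, and $\chi_1=\bar\chi_1=1$.

Let $\bar Q^{(k)}$ and $\hat\theta^{(k)}$ denote (4) and (3) for the first $k$ records. With $c=c(i)$, define recursively the deterministic quantities
$$
q_i=\frac1d\operatorname{Tr}(S_c\bar Q^{(i-1)}),\qquad \frac1{w_i}=\frac{q_i+\sigma_c^2}{\chi_c}-q_i.
$$
Let $\hat b_i$ be the projection of $L_c\hat\theta^{(i-1)}$ onto the centered ball of radius $4(CM^3)^{1/2}$. Target labels are used unchanged. An auxiliary record releases
$$
\tilde y_i=x_i^\top\hat b_i+\frac{\mathrm{Clip}_{K_i}(y_i-x_i^\top\hat b_i)+\xi_i}{\chi_c},\qquad K_i=2\tau_{\rho_c}\sqrt{q_i+\sigma_c^2}, \tag{11}
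$$
where $\xi_i\sim\mathcal N(0,K_i^2/(2\rho_c))$. This randomizer is $\rho_c$-zCDP.

To express the result in effective sample sizes, let $\bar v_c=\operatorname{Tr}(S_c\Lambda^{-1})/d$ and
$$
\Psi(N)=\operatorname{Tr}\Big[S_1\Big(d\Lambda+\sum_c\frac{N_cS_c}{\sigma_c^2}\Big)^{-1}\Big],
$$
$$
n_c^+=\bar\chi_cn_c,\qquad n_c^-=\Big[\chi_cn_c-3d\log\Big(1+\frac{\chi_cn_c\bar v_c}{d\sigma_c^2}\Big)\Big]_+.
$$

**Theorem 2 (Risk of residual clipping).** *Let $\mathcal R=\operatorname{Tr}(S_1\bar Q^{(n)})/d$.*

*(a) The protocol (11) satisfies $\mathbb E\min(1,|\hat R-\mathcal R|)\le Dd^{-1/2}$. Moreover, $\mathbb E|\hat R-\mathcal R|\to0$ as $d\to\infty$.*

*(b) For $d\ge D$, we have $\mathcal R\le\Psi(n^-)$.*

*(c) Under any sequential protocol whose randomizers are $\rho_c$-zCDP, every estimator of $\beta_1$ has expected excess risk at least $\Psi(n^+)$.*

We have $\Psi(n^-)/\Psi(n^+)\le\max_cn_c^+/n_c^-$. By Proposition 1, this ratio tends to one if, after $d\to\infty$, we let $\rho_c\to0$ for the auxiliary clients and $\chi_cn_c/d\to\infty$ for all clients. In that limit, $n_c$ private records are worth $\rho_cn_c/\pi$ clean ones, and (11) attains this value.

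For comparison, consider optimal label clipping with the weights $1/s_i^2$ given by (9) at $v_c=\bar v_c$. By Lemma 1, its equivalent, averaged over $\theta$, is never below $\mathcal R$. Since $\bar Q^{-1}\preceq\Lambda+\sum_iT_i$, it is also at least $\Psi(N)$ with
$$
N_c=\frac{\chi_cn_c}{1+(1-\chi_c)\bar v_c/\sigma_c^2}.
$$
The gain from residual clipping thus grows without bound with the signal-to-noise ratio.

### 4.3 Feature and label privatization

Assume (1), with i.i.d. records within each client. Client $c\ge2$ projects each feature vector onto the ball of radius $\sqrt dK_{X,c}/2$ and adds $\mathcal N(0,\sigma_{X,c}^2I)$ noise. It also releases $\tilde y_i=\mathrm{Clip}_{K_{y,c}}(y_i)+\mathcal N(0,\sigma_{y,c}^2)$. We allow $K_{X,c}\in[1/M,\infty]$ and $K_{y,c}\in(0,\infty]$. Define
$$
\bar\alpha_c=\min\Big(1,\frac{\sqrt dK_{X,c}}{2\sqrt{\operatorname{Tr}\Sigma_c}}\Big),\quad \varsigma_c=\frac{\sigma_{X,c}}{\bar\alpha_c},\quad W_c=\Sigma_c(\Sigma_c+\varsigma_c^2I)^{-1},\quad\tilde\Sigma_c=W_c\Sigma_c.
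$$
The learner obtains $\tilde x_i$ by multiplying the released vector by $W_c/\bar\alpha_c$. Without clipping, this is the denoised design of [16]. For the target, $\varsigma_1=\sigma_{y,1}=0$.

**Corollary 2 (Clipped features and labels).** *Let $n\le Md^2$ and $\|\Lambda\|\le M$. Give the records of client $c$ a common weight $w_c$, with*
$$
w_c(1+\sigma_{y,c}^2)\le M,\qquad n_cw_c\le Md(1+\varsigma_c^2).
$$
*Whenever $\lambda_c<1/M$, assume $n_c\ge(1+1/M)d$, $w_c\ge1/M$ and, if $c\ge2$, $\varsigma_c\in[1/M,M]$. Then, for $t\in(0,1]$, we have $|\hat R-\mathcal B-\mathcal V(s^2)|\le Dt$ with probability at least $1-D/(t^4d^2)$, where (6) is evaluated at*
$$
L_c\tilde\theta=\tilde\beta_c=\Sigma_c^{-1}\mathbb E[x_i\tilde y_i],\qquad s_i^2=\mathbb E\tilde y_i^2-\tilde\beta_c^\top\tilde\Sigma_c\tilde\beta_c.
$$

A feature budget $\rho_{X,c}$ corresponds to $\sigma_{X,c}^2=dK_{X,c}^2/(2\rho_{X,c})$, and hence to
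$$
\varsigma_c^2=\max(dK_{X,c}^2,\,4\operatorname{Tr}\Sigma_c)/(2\rho_{X,c}).
$$
The effective feature noise is smallest when the clipping radius is at most the typical norm $\sqrt{\operatorname{Tr}\Sigma_c}$. For a constant budget, $\varsigma_c^2\asymp d$, and the corollary allows $n_c\asymp d^2$ with $w_c\asymp1$. The client then contributes a term of order one to (4).

## 5 Concluding remarks

The risk formula of [16] extends to active clipping and to adaptive label mechanisms once the signal and noise are replaced by conditional moments of the release. Datasets and privacy mechanisms can therefore be compared together before any record is shared.

Our theorem needs deterministic weights and a fixed order of records, and it does not cover overparameterized ridgeless fits. Theorem 2 leaves a gap at moderate budgets and sample sizes, where nonlinear estimators may do better than ridge regression. The paper is theoretical, and we have not tested the predictions on real data.

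## References

1. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.
2. A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
3. L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.
4. S. Bombari, I. Seroussi, M. Mondelli. Better rates for private linear regression in the proportional regime via aggressive clipping. Preprint, 2025.
5. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
6. D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
7. C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
8. J. Duchi, M. Jordan, M. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203.
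9. C. Dwork, P. Tankala, L. Zhang. Differentially private learning beyond the classical dimensionality regime. Preprint, 2024.
10. B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.
11. B. Ghazi et al. Regression with label differential privacy. arXiv:2212.06074.
12. P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
13. R. Ilbert et al. Analysing multi-task regression via random matrix theory with application to time series forecasting. NeurIPS, 2024.
14. C. Amorino, A. Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.
15. K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*, 2016.
16. F. Kovačević, E. Cyffers, S. Sarao Mannelli, M. Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.
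17. P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. NeurIPS, 2023.
18. P. Patil, J.-H. Du, R. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.
19. Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.
20. P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686.
21. F. Yang, H. Zhang, S. Wu, C. Ré, W. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 2025.

## Appendix A Technical preliminaries

### A.1 Standard estimates

Let $z$ have independent centered entries with unit variance and $L^8$ norm at most $M$. Rosenthal's inequality and [1, Lemma B.26] give
$$
\|v^\top z\|_{L^8}\lesssim\|v\|,\qquad\|z^\top Bz-\operatorname{Tr}B\|_{L^4}\lesssim\|B\|_F. \tag{12}
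$$
For martingale differences $\xi_k$, the Burkholder–Rosenthal inequality [6] states that
$$
\mathbb E\max_k\Big|\sum_{j\le k}\xi_j\Big|^4\lesssim\mathbb E\Big(\sum_k\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\Big)^2+\sum_k\mathbb E\xi_k^4. \tag{13}
$$

We also use [15, Theorem 1]. For $\delta>1$ and $p>0$, there are $u,v,m_0>0$ with the following property. Let $m\ge\max(m_0,\delta d)$, and let $Z\in\mathbb R^{m\times d}$ have i.i.d. entries with $\sup_x\mathbb P(|Z_{11}-x|\le1/2)\le1-p$. Then, for every fixed $Z'$,
$$
\mathbb P\big(s_{\min}(Z+Z')\le u\sqrt m\big)\le e^{-vm}.
$$
The entries in (A4) meet the hypothesis with $p\gtrsim1$, by the Paley–Zygmund inequality applied to $(Z_{11}-x)^2$.

### A.2 The fixed point equations

**Lemma 1.** *Under (A1) and (A4), equations (4) and (5) have unique solutions. They satisfy $\|\bar Q\|+\|\mathcal K\|\lesssim1$, $0\le e_i,g_i\lesssim w_i$, and*
$$
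\operatorname{Tr}(\Lambda\mathcal K)+\sum_i\frac{g_i}{(1+e_i)^2}=\operatorname{Tr}(A\bar Q). \tag{14}
$$
*If $\Lambda\succeq I/M$, then $\bar Q$ is non-increasing in each weight.*

*Proof.* For $\vartheta=(\vartheta_1,\dots,\vartheta_C)$ we have $\vartheta_1=L_1\vartheta$ and $\|\vartheta_c\|\le\|L_c\vartheta\|+\|\vartheta_1\|$. Hence (A4) implies
$$
\vartheta^\top\Lambda\vartheta+\sum_{c\text{ tall}}\|L_c\vartheta\|^2\gtrsim\|\vartheta\|^2. \tag{15}
$$
For $f\in[0,\infty)^C$, define
$$
\phi_c(f)=\frac1d\sum_{i:c(i)=c}\frac{w_i}{1+w_if_c},\quad Q(f)=\Big[\Lambda+\sum_c\phi_c(f)S_c\Big]^{-1},\quad\Phi_c(f)=\frac1d\operatorname{Tr}(S_cQ(f)).
$$
Equation (4) is $f=\Phi(f)$, with $e_i=w_if_{c(i)}$. The map $\Phi$ is continuous and non-decreasing. Since $\operatorname{rank}S_c\le d$, we have $\phi_c\Phi_c\le1$.

If $c$ is tall and $f_c\le M^2$, then $\phi_c(f)\ge(1+1/M)/(M+M^2)=M^{-2}$, so $\Phi_c(f)\le M^2$. If this holds for all tall $c$, then (15) gives $\|Q(f)\|\lesssim1$, whatever the other coordinates are. Thus $\Phi$ preserves a box of size $O(1)$. Its iterates from $0$ increase to a fixed point with $\|\bar Q\|\lesssim1$.

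For uniqueness, let $f,f'$ be fixed points. Their coordinates vanish exactly when $S_c=0$. Suppose that $\alpha=\max f_c/f'_c>1$ over the other coordinates. Then $Q(f)\preceq\alpha'Q(f')$, where
$$
\alpha'=\max_i\frac{1+\alpha w_if'_{c(i)}}{1+w_if'_{c(i)}}<\alpha.
$$
This gives $f\le\alpha'f'$, a contradiction. Hence $f\le f'$, and by symmetry $f=f'$. Increasing a weight decreases $Q(\cdot)$ and $\Phi$, and therefore all the iterates. This proves monotonicity.

Next, consider the order-preserving linear map
$$
\mathcal L(B)=\bar Q\sum_i\frac{T_i\operatorname{Tr}(T_iB)}{(1+e_i)^2}\,\bar Q.
$$
With $e_*=\max_ie_i\lesssim1$, equation (4) gives $\mathcal L(\bar Q)\preceq\frac{e_*}{1+e_*}\bar Q$. So $\mathcal K=\sum_{j\ge0}\mathcal L^j(\bar QA\bar Q)$ is the unique solution of (5), and $0\preceq\mathcal K\preceq(1+e_*)\|A\|\|\bar Q\|\,\bar Q$.

Finally, computing $\operatorname{Tr}(\bar Q^{-1}\mathcal K)$ from (4) and from (5) gives
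$$
\operatorname{Tr}(\Lambda\mathcal K)+\sum_i\frac{g_i}{1+e_i}=\operatorname{Tr}(A\bar Q)+\sum_i\frac{g_ie_i}{(1+e_i)^2},
$$
which is (14). ∎

## Appendix B Main theoretical results

### B.1 Proof of Theorem 1

We may assume that $d$ is large and that $t\ge d^{-1/2}$, since otherwise the claim is vacuous for large $D$. Step 1 builds the interpolation. Steps 2–4 compute its drift, Step 5 bounds its fluctuations, and Step 6 combines the estimates.

**Step 1: The interpolation.** Put
$$
a_i=\frac{w_i}d,\qquad \gamma_i=\frac1{1+e_i},\qquad u_i=\sqrt{a_i}\,L_{c(i)}^\top\tilde x_i,\qquad \bar r_i=\sqrt{a_i}\,r_i.
$$
Then $a_i\lesssim1/d$, $\sum_ia_i\le M$ and $\gamma_i\gtrsim1$. For $0\le k\le n$, define
$$
Q_k=\Big[\Lambda+\sum_{i\le k}u_iu_i^\top+\sum_{i>k}\gamma_iT_i\Big]^{-1},\qquad h_k=-\Lambda\tilde\theta+\sum_{i\le k}\bar r_iu_i,
$$
$$
\eta_k=Q_kh_k,\qquad A_k=A+\sum_{i>k}\gamma_i^2g_iT_i.
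$$
We use the pseudoinverse if the matrix is singular. Note that $Q_0=\bar Q$, $\bar QA_0\bar Q=\mathcal K$ and $\|A_k\|\lesssim1$. When the matrix defining $Q_n$ is invertible, the normal equations give $\eta_n=\hat\theta-\tilde\theta$.

We follow $\|\eta_k\|^2$ and the adapted processes
$$
P_k^c=\frac1d\operatorname{Tr}(S_cQ_k),\qquad Y_k^c=\frac1d\operatorname{Tr}(S_cQ_kA_kQ_k),
$$
$$
J_k=\eta_k^\top A_k\eta_k+2\Delta^\top A\eta_k+\Delta^\top A\Delta-\sum_{i\le k}\gamma_i^2g_ia_is_i^2.
$$
We have $J_0=\mathcal B$ and $J_n=\|\hat\theta-\theta\|_A^2-\mathcal V(s^2)$, so the goal is to bound $J_n-J_0$. Let
$$
\mathcal E_k=\max_c|P_k^c-P_0^c|+\max_c|Y_k^c-Y_0^c|.
$$

The matrix $N_k=\Lambda+\sum_{i<k}u_iu_i^\top+\sum_{i>k}\gamma_iT_i$ is $\mathcal F_{k-1}$-measurable. We now bound it from below.

Let $m=\lceil(1+1/(2M))d\rceil$. Apply [15] conditionally on $Z'$. This gives an event $\Omega$, depending only on the features and of probability at least $1-De^{-d/D}$, on which the first $m$ rows of each tall client have smallest singular value $\gtrsim\sqrt d$. For any $k$, a tall client has either at least $m$ records before $k$, or at least $n_c-m\gtrsim d$ records after $k$. In both cases, its contribution to $N_k$ dominates a constant multiple of $L_c^\top L_c$ on $\Omega$. By (15), there is $\lambda_*\gtrsim1$ such that
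$$
N_k\succeq\lambda_*I\quad\text{for all $k$, on }\Omega. \tag{16}
$$

**Step 2: One-step estimates.** In Steps 2–4 we fix $k$ and work on the $\mathcal F_{k-1}$-measurable event $\{N_k\succeq\lambda_*I\}$. Expectations and $L^p$ norms are conditional on $\mathcal F_{k-1}$. We drop the index from $a,w,e,g,\gamma,T,u,\bar r$. Write
$$
H=N_k^{-1},\quad Q=Q_{k-1},\quad\eta=\eta_{k-1},\quad\zeta=Hh_{k-1},\quad\nu=1+\|\eta\|,\quad\epsilon=d^{-1/2}+\mathcal E_{k-1}.
$$
These quantities are $\mathcal F_{k-1}$-measurable, and $\|H\|,\|Q\|,\epsilon\lesssim1$. The new record enters through
$$
\ell=u^\top Hu,\qquad\hat\gamma=\frac1{1+\ell},\qquad\varphi=\hat\gamma^2u^\top HA_kHu,\qquad\omega=\bar r-u^\top\zeta.
$$
Set $\bar\varphi=\gamma^2g\lesssim w$, so that $A_{k-1}=A_k+\bar\varphi T$. The resolvent and Sherman–Morrison identities give
$$
H-Q=\gamma HTQ,\quad Q_k=H-\hat\gamma Huu^\top H,\quad\zeta-\eta=\gamma HT\eta,\quad\eta_k=\zeta+\hat\gamma\omega Hu. \tag{17}
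$$
In particular, $\|H-Q\|\lesssim a$ and $\|\zeta-\eta\|\lesssim a\nu$.

Let $v$ and $B$ be $\mathcal F_{k-1}$-measurable, with $\|B\|\lesssim1$. Assumptions (A2) and (A3) yield
$$
\|v^\top u\|_{L^8}\lesssim\sqrt a\|v\|,\quad\|\omega\|_{L^8}\lesssim\frac\nu{\sqrt d},\quad\|u^\top Bu-\operatorname{Tr}(TB)\|_{L^2}\lesssim\frac w{\sqrt d},\quad|\operatorname{Tr}(TB)|\lesssim w. \tag{18}
$$
Thus $\|\ell\|_{L^2}\lesssim w$. Since $\|Hu\|^2\le\ell/\lambda_*$, we also have the pointwise bounds
$$
\hat\gamma\,|u^\top HBHu|\lesssim\min(1,\ell),\qquad0\le\varphi\lesssim\min(1,\ell). \tag{19}
$$

With $c=c(k)$, we have $e=wP_0^c$ and $g=wY_0^c$. Replacing $H$ by $Q$ and $A_k$ by $A_{k-1}$ shows that
$$
\operatorname{Tr}(TH)=wP^c_{k-1}+O(wa),\qquad\operatorname{Tr}(THA_kH)=wY^c_{k-1}+O(wa).
$$
By (18), both $\ell-e$ and $u^\top HA_kHu-g$ have $L^2$ norm $O(w\epsilon)$. Also $|\hat\gamma-\gamma|\le|\ell-e|$ and $|\varphi-\bar\varphi|\le|u^\top HA_kHu-g|+2g|\hat\gamma-\gamma|$. Hence
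$$
\|\hat\gamma-\gamma\|_{L^2}+\|\varphi-\bar\varphi\|_{L^2}\lesssim w\epsilon. \tag{20}
$$
As $\hat\gamma$ and $\varphi$ are bounded, (18) and (20) imply
$$
|\mathbb E[\hat\gamma\,u^\top Bu]-\gamma\operatorname{Tr}(TB)|+|\mathbb E[\varphi\,u^\top Bu]-\bar\varphi\operatorname{Tr}(TB)|\lesssim w\epsilon. \tag{21}
$$

**Step 3: Drift of the two traces.** Let $F=Q_k-Q=(H-Q)-\hat\gamma Huu^\top H$. We have $H-Q=\gamma HTH+O(a^2)$ in operator norm, and $da^2=wa\lesssim w\epsilon$. By (21) and (19),
$$
|\mathbb E\operatorname{Tr}(BF)|\lesssim w\epsilon,\qquad|\operatorname{Tr}(BF)|\lesssim w+\min(1,\ell). \tag{22}
$$
Taking $B=S_c$ handles $P^c$, for every client $c$. For $Y^c$, expand
$$
d\,(Y_k^c-Y_{k-1}^c)=2\operatorname{Tr}(S_cQA_kF)+\operatorname{Tr}(S_cFA_kF)-\bar\varphi\operatorname{Tr}(S_cQTQ).
$$
The first term is covered by (22). The other two satisfy
$$
\operatorname{Tr}(S_cFA_kF)=\varphi\,u^\top HS_cHu+O\big(a\min(1,\ell)+wa\big),
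$$
$$
\bar\varphi\operatorname{Tr}(S_cQTQ)=\bar\varphi\operatorname{Tr}(THS_cH)+O(wa).
$$
By (21), their expectations differ by $O(w\epsilon)$. Moreover, $\varphi\,u^\top HS_cHu$ is a product of two factors of the form $\hat\gamma\,u^\top HBHu$, so it is $O(\min(1,\ell))$. Dividing by $d$, we conclude that for each $U\in\{P^c,Y^c\}$,
$$
|\mathbb E[U_k-U_{k-1}]|\lesssim a\epsilon,\qquad|U_k-U_{k-1}|\lesssim a+\min(1,\ell)/d. \tag{23}
$$

**Step 4: Drift of the risk.** Let $\dot\eta=\eta_k-\eta=\gamma HT\eta+\hat\gamma\omega Hu$. By (A2) and $\|\mathbb E[\bar ru]\|\lesssim a\|m_k\|$,
$$
\|\mathbb E[\omega u]+T\eta\|\lesssim a(\epsilon\nu+\|m_k\|),\qquad|\mathbb E\omega^2-as_k^2-\eta^\top T\eta|\lesssim a\nu(\epsilon\nu+\|m_k\|). \tag{24}
$$
For a unit vector $v$, Hölder's inequality with exponents $2,4,4$ gives
$$
|\mathbb E[(\hat\gamma-\gamma)\,\omega\,v^\top Hu]|\lesssim w\epsilon\cdot\frac\nu{\sqrt d}\cdot\sqrt a=a\epsilon\nu\sqrt w.
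$$
Together with (24), this proves
$$
\|\mathbb E\dot\eta\|\lesssim a(\epsilon\nu+\|m_k\|). \tag{25}
$$
Next, by (18),
$$
\mathbb E[\dot\eta^\top A_k\dot\eta]=\mathbb E[\varphi\omega^2]+O\big(a^2\nu^2+a^{3/2}d^{-1/2}\nu^2\big).
$$
By (20), $|\mathbb E[(\varphi-\bar\varphi)\omega^2]|\lesssim w\epsilon\nu^2/d=a\epsilon\nu^2$. The exact increment of $J$ is
$$
J_k-J_{k-1}=2(A_k\eta+A\Delta)^\top\dot\eta+\dot\eta^\top A_k\dot\eta-\bar\varphi\,(\eta^\top T\eta+as_k^2).
$$
Using (24) and (25), we obtain
$$
|\mathbb E[J_k-J_{k-1}]|\lesssim a\nu(\epsilon\nu+\|m_k\|). \tag{26}
$$

We also have $\mathbb E\|\dot\eta\|^2\lesssim a^2\nu^2+\mathbb E[\ell\omega^2]\lesssim a\nu^2$. Since $\epsilon,\|m_k\|\lesssim1$, (25) gives a constant $D_1=D_1(M,C)$ with
$$
\mathbb E\big[\|\eta_k\|^2-\|\eta_{k-1}\|^2\big]\le D_1a\,(1+\|\eta_{k-1}\|^2). \tag{27}
$$

**Step 5: Fluctuations.** Set $R_*=(2+\|\eta_0\|^2)e^{D_1M}\lesssim1$. Let $I_k$ be the indicator of the $\mathcal F_{k-1}$-measurable event $\{N_k\succeq\lambda_*I,\ \|\eta_{k-1}\|^2\le R_*\}$. For each of the $2C+2$ processes $U\in\{P^c,Y^c,J,\|\eta\|^2\}$, let
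$$
\xi_k=I_k(U_k-U_{k-1})-\mathbb E[I_k(U_k-U_{k-1})\mid\mathcal F_{k-1}].
$$
We claim that
$$
\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\lesssim a_k/d,\qquad\mathbb E[\xi_k^4\mid\mathcal F_{k-1}]\lesssim d^{-4}. \tag{28}
$$
For $P^c$ and $Y^c$, this follows from (23) and $\mathbb E\ell\lesssim w$.

For the other two processes, use $\eta_k=\zeta+\hat\gamma\omega Hu$. On $\{I_k=1\}$, the variable $U_k$ differs from an $\mathcal F_{k-1}$-measurable one by
$$
O\big(|\omega|\,|v^\top u|+\min(1,\ell)\,\omega^2\big),
$$
where $v$ is $\mathcal F_{k-1}$-measurable and $\|v\|\lesssim1$. By (18), its conditional fourth moment is $O(d^{-4})$. Its conditional second moment is $\lesssim a/d+\|\ell\|_{L^2}\|\omega\|_{L^8}^4\lesssim a/d$. This proves (28).

By (13) and $n\le Md^2$, we get $\mathbb E\max_k|\sum_{j\le k}\xi_j|^4\lesssim d^{-2}$. Hence, with probability at least $1-D/(t^4d^2)$, the event $\Omega$ holds and all $2C+2$ martingales stay in $[-t,t]$.

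**Step 6: Gronwall's inequality.** Work on this last event. If $I_1=\dots=I_k=1$, then (27) gives, for all $l\le k$,
$$
1+\|\eta_l\|^2\le2+\|\eta_0\|^2+D_1\sum_{j\le l}a_j(1+\|\eta_{j-1}\|^2).
$$
The discrete Gronwall inequality yields $\|\eta_k\|^2\le R_*$, and so $I_{k+1}=1$ by (16). By induction, every $I_k$ equals one.

Now (23) gives
$$
\mathcal E_k\lesssim t+\sum_{j\le k}a_j(d^{-1/2}+\mathcal E_{j-1}).
$$
A second application of Gronwall's inequality yields $\max_k\mathcal E_k\lesssim t$. Summing (26), we conclude that
$$
|J_n-J_0|\lesssim t+\sum_ka_k(t+\|m_k\|)\lesssim t+\mu.
$$
Uniqueness of $\hat\theta$ follows from (16) with $k=n$. ∎

### B.2 Proof of Corollary 1

(a) We have $\|\tilde\beta_c\|\lesssim1$ and $m_i=0$, and (12) gives (A2) and (A3). Let $E=\hat R-\mathcal B-\mathcal V(s^2)$, and take $\Omega$ from Step 1.

Comparing the objective (3) at $\hat\theta$ and at $\tilde\theta$, and using (16), gives $\|\hat\theta-\tilde\theta\|^2\lesssim1+\sum_i\bar r_i^2$ on $\Omega$. Thus
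$$
\mathbf 1_\Omega|E|\lesssim1+\Big|\sum_i(\bar r_i^2-\mathbb E\bar r_i^2)\Big|.
$$
The last sum has $L^4$ norm $O(d^{-1/2})$. Therefore the bound $\mathbb P(\mathbf 1_\Omega|E|>Dt)\lesssim t^{-4}d^{-2}$ of Theorem 1 extends to all $t>0$. Integrating gives $\mathbb E[\mathbf 1_\Omega|E|^3]\lesssim d^{-3/2}$. Since $\Omega$ is $X$-measurable, Jensen's inequality gives the same bound for $B_X+V_X-\mathcal B-\mathcal V(s^2)$.

The estimator is linear in the labels. Hence $B_X$ is the realized risk for the labels $\mathbb E[\tilde y_i\mid x_i]$. These labels have the same $\tilde\theta$, and their residual moments are $\bar s_i^2$. The preceding argument therefore proves the claim for $B_X$, and subtraction proves it for $V_X$. Almost sure convergence follows from the Borel–Cantelli lemma.

(b) Let $b=\Sigma_c^{1/2}\beta_c$, so that $y=b^\top z+\varepsilon$. We may assume $\|b\|_\infty^2\le v_c/2$, since all quantities in (8) are bounded. Write $y^{(j)}=y-b_jz_j$, where $z_j$ now denotes a coordinate of $z$.

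By the Berry–Esseen theorem, the Kolmogorov distance between $y$ and $Y$ is $O(\|b\|_\infty)$. For real $h$, the distance between $y^{(j)}+h$ and $Y$ is $O(\|b\|_\infty+|h|)$. Since $\mathbb E[z_j\mathrm{Clip}_K(y^{(j)})]=0$,
$$
\mathbb E[z_j\mathrm{Clip}_K(y)]=b_j\int_0^1\mathbb E\big[z_j^2\,\mathbf 1\{|y^{(j)}+sb_jz_j|\le K/2\}\big]\,ds=b_j\big(\kappa+O(\|b\|_\infty)\big).
$$
Summing the squared errors over $j$ gives $\|\tilde\beta_c-\beta_c\|\lesssim\|b\|_\infty$. Also,
$$
\mathbb E\,\mathrm{Clip}_K(y)^2=\int_0^{K^2/4}\mathbb P(y^2>s)\,ds=\mathbb E\,\mathrm{Clip}_K(Y)^2+O(\|b\|_\infty).
$$
The identity $s_i^2=\mathbb E\tilde y_i^2-\|\tilde\beta_c\|_{\Sigma_c}^2$ now gives (8). ∎

### B.3 Proof of Proposition 1

The efficiency of $O$ is $1-\min_a\mathbb E(G-aO)^2$, and the class of releases is closed under scaling. So we must minimize
$$
\mathbb E(G-\psi(G))^2+(\sup\psi-\inf\psi)^2/(2\rho).
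$$
If $\inf\psi=b-\tau$ and $\sup\psi=b+\tau$, the first term is at least $\mathbb E(|G-b|-\tau)_+^2$. This bound is convex and even in $b$. It is therefore smallest at $b=0$, where $\mathrm{Clip}_{2\tau}$ attains it.

The remaining function $\mathbb E(|G|-\tau)_+^2+2\tau^2/\rho$ is convex in $\tau$, with critical point $\tau_\rho$. For $\psi=\mathrm{Clip}_{2\tau_\rho}$, Gaussian integration by parts gives $\mathbb E[G\psi(G)]=\mathbb P(|G|\le\tau_\rho)$. Moreover,
$$
\mathbb E[G\psi(G)]-\mathbb E\psi(G)^2=\tau_\rho\,\mathbb E(|G|-\tau_\rho)_+=2\tau_\rho^2/\rho.
$$
Thus $\mathbb E[GO]=\mathbb E[O^2]=\mathbb P(|G|\le\tau_\rho)$, which proves (10). As $\rho\to0$, we have $\tau_\rho=\rho/\sqrt{2\pi}+O(\rho^2)$, and so $\chi(\rho)=\rho/\pi+O(\rho^2)$.

It remains to bound $\bar\chi$ from above. Fix a $\rho$-zCDP randomizer. Let $p$ be its output density for a standard Gaussian input. Let $p_\pm$ be its output densities for the input densities $(\pm x)_+e^{-x^2/2}$. Then
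$$
\mathbb E[G\mid O]=\frac{p_+-p_-}{\sqrt{2\pi}\,p}.
$$
The functional $\int p^\alpha q^{1-\alpha}$ is jointly convex for $\alpha>1$, so these three mixtures satisfy the zCDP bound pairwise. Put $L=p_+/p_-$ and $L'=p_-/p$, and let $\mathbb E_-$ denote expectation under $p_-$. Then
$$
2\pi\,\mathbb E[\mathbb E[G\mid O]^2]=\mathbb E_-[(L-1)^2L']\le\mathbb E_-(L-1)^2+\big(\mathbb E_-(L-1)^4\,\mathbb E_-(L'-1)^2\big)^{1/2}.
$$
The first term is at most $e^{2\rho}-1$. Since $\mathbb E_-L'\ge1$ and $\mathbb E_-L'^2\le e^{6\rho}$, we have $\mathbb E_-(L'-1)^2\le e^{6\rho}-1$.

Finally, $\mathbb E_-L^\alpha\le e^{\alpha(\alpha-1)\rho}$ for $\alpha>1$ and for $\alpha<0$. Let $\rho\le1/64$ and $V=|\log L|/\sqrt\rho$. Taking $\alpha=\pm\rho^{-1/2}$ gives $\mathbb E_-e^V\le2e^2$. As $(L-1)^4\le\rho^2V^4e^{V/2}$, we obtain $\mathbb E_-(L-1)^4=O(\rho^2)$. Hence $\bar\chi(\rho)\le\rho/\pi+O(\rho^{3/2})$. ∎

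### B.4 Proof of Theorem 2

(a) Condition on $\theta$. The event $\|\theta\|^2\le2CM$ fails with probability $O(1/d)$. On this event, every prefix of the protocol satisfies (A1)–(A4) with $\tilde\theta=\theta$ and a larger constant. Indeed, $w_i$, $K_i$, $1/\chi_c$ and $\|\hat b_i\|$ are all bounded.

Target records have $m_i=0$ and $s_i^2=1/w_i$. For an auxiliary record, let $\hat q_i=\|\beta_c-\hat b_i\|_{\Sigma_c}^2$. Given the past, $\omega_i=y_i-x_i^\top\hat b_i$ has law $\mathcal N(0,\hat q_i+\sigma_c^2)$. Let $\hat\kappa_i$ be the conditional probability that $|\omega_i|\le K_i/2$. Gaussian integration by parts gives
$$
m_i=\Big(\frac{\hat\kappa_i}{\chi_c}-1\Big)\Sigma_c(\beta_c-\hat b_i),
$$
$$
s_i^2=\frac{\mathbb E[\mathrm{Clip}_{K_i}(\omega_i)^2\mid\mathcal F_{i-1}]+K_i^2/(2\rho_c)}{\chi_c^2}+\Big(1-\frac{2\hat\kappa_i}{\chi_c}\Big)\hat q_i.
$$
Both $\hat\kappa_i$ and $s_i^2$ are $O(1)$-Lipschitz functions of the bounded variable $\hat q_i$, because $\sigma_c\ge1/M$. At $\hat q_i=q_i$, they equal $\chi_c$ and $1/w_i$, by (10).

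Since $q_i\le\bar v_c\le2M^2$, the projection defining $\hat b_i$ is inactive whenever $\|\hat\theta^{(i-1)}-\theta\|_{S_c}^2\le q_i+1$. Hence
$$
\|m_i\|+|s_i^2-1/w_i|\lesssim\min\Big(1,\big|\|\hat\theta^{(i-1)}-\theta\|_{S_c}^2-q_i\big|\Big). \tag{29}
$$

Define, with the expectation now including $\theta$,
$$
E_k=\max_c\ \mathbb E\min\Big(1,\big|\|\hat\theta^{(k)}-\theta\|_{S_c}^2-d^{-1}\operatorname{Tr}(S_c\bar Q^{(k)})\big|\Big).
$$
Apply Theorem 1 to the first $k$ records with $A=S_c$, and integrate its tail bound. By (12), $\mathcal B$ is within $O(d^{-1/2})$ of $\operatorname{Tr}(\Lambda\mathcal K)/d$ in $L^1$. By (14),
$$
\operatorname{Tr}(\Lambda\mathcal K)/d+\mathcal V(1/w)=\operatorname{Tr}(S_c\bar Q^{(k)})/d.
$$
Inequality (29) controls both $\mu$ and $\mathcal V(s^2)-\mathcal V(1/w)$. Therefore
$$
E_k\lesssim d^{-1/2}+d^{-1}\sum_{j<k}E_j.
$$
Since $n\le Md$, Gronwall's inequality gives $E_n\lesssim d^{-1/2}$.

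Finally, $\|\hat\theta\|_\Lambda^2\le d^{-1}\sum_iw_i\tilde y_i^2$ implies $\mathbb E\hat R^2\lesssim1$. Uniform integrability then gives convergence in $L^1$.

(b) For $i\le k$ and $c=c(i)$, the monotonicity in Lemma 1 gives $\operatorname{Tr}(S_c\bar Q^{(k)})/d\le q_i$. So the coefficient of $S_c$ that record $i$ contributes to $(\bar Q^{(k)})^{-1}$ is at least
$$
\frac1{d(1/w_i+q_i)}=\frac{\chi_c}{d(q_i+\sigma_c^2)}=:\delta_i.
$$
Let $p_{c,k}$ be the sum of $\delta_i$ over the records $i\le k$ of client $c$. Then
$$
(\bar Q^{(k)})^{-1}\succeq\Lambda+\sum_cp_{c,k}S_c. \tag{30}
$$
Since $\operatorname{rank}S_c=d$, it follows that
$$
q_i\le\min\Big(\bar v_c,\frac1{p_{c,i-1}}\Big)\le\frac{2\bar v_c}{1+\bar v_cp_{c,i-1}}.
$$
For $d\ge D$ we have $\bar v_c\delta_i\le1$. Using $x\le\frac32\log(1+x)$ on $[0,1]$, we get
$$
q_i\delta_i\le3\log\frac{1+\bar v_cp_{c,i}}{1+\bar v_cp_{c,i-1}}.
$$
Now sum the identity $\sigma_c^2\delta_i=\chi_c/d-q_i\delta_i$ over the records of client $c$. The logarithms telescope, and $p_{c,n}\le\chi_cn_c/(d\sigma_c^2)$. This gives $d\sigma_c^2p_{c,n}\ge n_c^-$, and (30) yields the claim.

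(c) We use the van Trees argument. Let $O_1,\dots,O_n$ be the outputs, including the target labels. Let $\check\theta$ be an estimator whose first block estimates $\beta_1$ and whose other blocks are zero. We may assume that it is square integrable.

The score of the unprivatized model is
$$
U=-d\Lambda\theta+\sum_iL_{c(i)}^\top x_i\,\varepsilon_i/\sigma_{c(i)}^2.
$$
It is a linear function of the difference between $\theta$ and its Gaussian posterior mean. So it has mean zero given the features, the labels and all auxiliary randomness. Hence
$$
\mathbb E[(\check\theta-\theta)U^\top]=-\mathbb E[\theta U^\top]=I.
$$
This identity remains true for $\bar U=\mathbb E[U\mid\theta,X,O_1,\dots,O_n]$.

Given $(\theta,X,O_1,\dots,O_i)$, the later outputs are independent of $\varepsilon_i$. Thus $\bar U$ is obtained from $U$ by replacing each $\varepsilon_i$ with $\bar\varepsilon_i=\mathbb E[\varepsilon_i\mid\theta,X,O_1,\dots,O_i]$. Given $(\theta,X)$, these variables are martingale differences. Their conditional variances are at most $\bar\chi_c\sigma_c^2$, because for an auxiliary record $O_i$ is conditionally a $\rho_c$-zCDP randomization of $\varepsilon_i/\sigma_c$. Therefore
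$$
\mathbb E[\bar U\bar U^\top]\preceq\mathcal I:=d\Lambda+\sum_cn_c^+S_c/\sigma_c^2.
$$
Expanding the second moment matrix of $\check\theta-\theta-\mathcal I^{-1}\bar U$ gives $\mathbb E[(\check\theta-\theta)(\check\theta-\theta)^\top]\succeq\mathcal I^{-1}$. Taking the trace against $S_1$ finishes the proof. ∎

### B.5 Proof of Corollary 2

Fix an auxiliary client and drop its index. Feature clipping multiplies $x$ by $\alpha=\min(1,\sqrt dK_X/(2\|x\|))$. As $K_X\ge1/M$, this is an $O(1)$-Lipschitz function of $\|x\|^2/d$, and $\bar\alpha\gtrsim1$. By (12), $\|\alpha/\bar\alpha-1\|_{L^4}\lesssim d^{-1/2}$.

Put $x^\circ=(\alpha/\bar\alpha)x$. By Hölder's inequality and (12), $x^\circ$ satisfies (A2) with the matrix $\Sigma$. The label privacy noise is independent and centered, and $|\mathrm{Clip}_{K_y}(y)|\le|y|$. Therefore $\|\tilde\beta\|\lesssim1$ and
$$
\|\mathbb E[x^\circ\tilde y]-\Sigma\tilde\beta\|\lesssim d^{-1/2}.
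$$

We have $\tilde x=W(x^\circ+\varsigma z')$, with $z'$ an independent standard Gaussian vector. Let $\nu=1/(1+\varsigma^2)$, so that $\|W\|\lesssim\nu$. Make the replacement
$$
(\tilde x,\ \tilde y,\ w,\ \tilde\Sigma)\longmapsto(\tilde x/\sqrt\nu,\ \tilde y/\sqrt\nu,\ \nu w,\ \tilde\Sigma/\nu).
$$
This leaves the estimator, the matrices $T_i$ and the quantities (6) unchanged. We check the assumptions for the rescaled problem.

Assumption (A1) follows from the conditions on $w_c$. The new feature vector is
$$
(W/\nu)\big(\sqrt\nu\,x^\circ+\sqrt\nu\,\varsigma z'\big),
$$
in which all coefficients are bounded. We have $W(\Sigma+\varsigma^2I)W=\tilde\Sigma$ and $\|x^{\circ\top}Bz'\|_{L^2}\lesssim\sqrt d\|B\|$. These facts give (A2).

The variable $\sqrt w\,r$ is unchanged, and it is bounded in $L^8$ because $w(1+\sigma_y^2)\le M$. Using $(\Sigma+\varsigma^2I)W=\Sigma$, the rescaled cross-moment satisfies
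$$
m=\frac W\nu\Big(\mathbb E[x^\circ\tilde y]-\big(\mathbb E[x^\circ x^{\circ\top}]+\varsigma^2I\big)W\tilde\beta\Big)=O(d^{-1/2}).
$$
Thus (A3) holds and $\mu\lesssim d^{-1/2}$.

If $\lambda_c<1/M$, the client is tall: in (A4), take $Z$ with rows $z'$, take $Z'$ with rows $x^\circ/\varsigma$, and use the right factor $\varsigma W/\sqrt\nu$. The target records satisfy the assumptions directly, by (12).

Finally, before rescaling, the same estimates give
$$
\mathbb Er^2=\mathbb E\tilde y^2-\tilde\beta^\top\tilde\Sigma\tilde\beta+O(\nu d^{-1/2}).
$$
Since $n_cw_c\nu\le Md$ and $g_i\lesssim1$, the last term changes $\mathcal V$ by $O(d^{-1/2})$. Theorem 1 now gives the claim. ∎
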